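# Sharp Thresholds for Clustering Directed Graphs with Cyclic Community Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge directions can reveal communities that are invisible to edge densities and vertex degrees. The standard example is a directed stochastic block model whose communities dominate one another cyclically. Guarantees for Hermitian spectral clustering on this model require growing degrees, and they do not say whether another method could do better. We determine exactly when clustering better than chance is possible, at every average degree and noise level, for directed cycles on three, four and five communities and for circular tournaments on any number of communities. In each case a polynomial-time algorithm based on the Hermitian adjacency matrix succeeds above the Kesten–Stigum bound, and every estimator fails at or below it. We also prove that no cyclically symmetric orientation pattern can be recovered at average degree $\pi^2/4$ or less, and that this constant is optimal. For long cycles the Kesten–Stigum bound is not the limit, and we locate the threshold up to a constant factor.

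## 1 Introduction

Many directed networks are organized by flow: one group sends edges to a second, the second to a third, and the third back to the first. Cucuringu, Li, Sun and Zanetti [2] introduced a directed stochastic block model (DSBM) to capture this, and proposed clustering with the Hermitian matrix $i(A-A^T)$. Their benchmark is the cyclic block model. Its underlying undirected graph is Erdős–Rényi, and every vertex has equal expected in- and out-degree.

Zhang, Dong and Cucuringu [1] asked for a statistical justification of Hermitian methods. They gave one for a source and a sink community by writing the likelihood as a Hermitian form. They treat more communities by recursive bipartition, report that this fails on a cyclic meta-graph with equal edge densities, and leave that case open. The obstruction is structural: in a cyclic model, every union of communities has zero expected net flow to its complement.

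This paper asks when cyclic structure can be recovered by any method, and whether the Hermitian matrix reaches that limit. Write $d$ for the average degree and $\eta$ for the probability that an edge points against the meta-graph. Our contributions are the following.

*Exact thresholds (Theorem 5).* For the cycle on $3$, $4$ and $5$ communities, recovery better than chance is possible if and only if $d(1-2\eta)^2$ exceeds $3$, $4$ and $\frac52(5-\sqrt5)$, respectively. For the circular tournament on any $k\ge3$ communities, the threshold is $n^2\tan^2(\pi/2n)$, where $n=k$ for odd $k$ and $n=k/2$ for even $k$. A polynomial-time algorithm attains all of these.

*A universal limit (Corollary 1).* Whatever the number of communities, no cyclically symmetric meta-graph is recoverable when $d\le\pi^2/4$. For every larger $d$, some such meta-graph is.

*Dependence on the meta-graph (Theorem 6).* For the $k$-cycle, the threshold for $d(1-2\eta)^2$ has order $k\log k$, while the Kesten–Stigum bound has order $k^2$.

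**Related work.** For undirected symmetric block models, the role of the Kesten–Stigum (KS) bound was predicted in [4]. It is the exact threshold for two communities [5, 6], and for three and four communities at large degree [7]. Recent preprints [8] settle, at all degrees, the symmetric three-state channel and the ferromagnetic four-state channel. With five or more communities, and in some four-community models, the KS bound can be beaten [9, 10]. These results concern channels with real eigenvalues. They do not cover the present model, whose eigenvalues are purely imaginary.

For directed graphs, [1, 2] bound the clustering error at degree at least logarithmic in the number of vertices, and [3] gives worst-case guarantees for flow structure. Detectability is studied by the cavity method in [11]. The general results of [12] show that efficient inference is possible above the KS bound, and our algorithm is a routine adaptation of the self-avoiding walk method [6, 13]. The new content lies in the matching impossibility results. To our knowledge, these are the first explicit sharp thresholds for cyclic DSBMs.

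## 2 Preliminaries

Let $A$ be the adjacency matrix of a directed graph on $N$ vertices. For a function $g$ on $\mathbb Z_k$, put $\langle g\rangle=\frac1k\sum_xg(x)$. A *density* is a function $\rho\ge0$ with $\langle\rho\rangle=1$. We write
$$\mathrm{Ent}(\rho)=\langle\rho\log\rho\rangle,\qquad \chi_j(x)=e^{2\pi ijx/k},\qquad z_j=\langle\rho\chi_j\rangle,\qquad J=\{j:1\le j<k/2\}.$$
Logarithms are natural.

### 2.1 Directed Stochastic Block Model

Fix $k\ge3$, $d>0$ and a nonzero odd function $f:\mathbb Z_k\to[-1,1]$, the *meta-graph*. The labels $\sigma_u$ are independent and uniform on $\mathbb Z_k$. Given the labels, each pair $\{u,v\}$ independently has
$$u\rightsquigarrow v\ \text{ w.p. }\ \tfrac d{2N}\big(1+f(\sigma_v-\sigma_u)\big),\qquad v\rightsquigarrow u\ \text{ w.p. }\ \tfrac d{2N}\big(1-f(\sigma_v-\sigma_u)\big),$$
and no edge otherwise. This is the model of [2] with $p=q=d/N$, a circulant meta-graph and random labels. With $\gamma=1-2\eta\in(0,1]$, the main examples are:

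- the **cycle**, where $f(\pm1)=\pm\gamma$ and $f=0$ elsewhere;
- the **circular tournament**, where $f(x)=\gamma\,\mathrm{sgn}\sin(2\pi x/k)$, so that each community points to the half-circle ahead of it.

The two coincide for $k=3,4$. Define $(Sg)(x)=\frac1k\sum_yf(y-x)g(y)$. Then $S\chi_j=i\lambda_j\chi_j$ with $\lambda_j=\langle f\,\Im\chi_j\rangle$, and Parseval's identity gives
$$\langle f^2\rangle=2\sum_{j\in J}\lambda_j^2,\qquad \langle(S\rho)^2\rangle=2\sum_{j\in J}\lambda_j^2|z_j|^2.\tag{1}$$
Put $\lambda=\max_j|\lambda_j|$. The KS bound is $d\lambda^2=1$.

### 2.2 Weak recovery

The overlap $\mathrm{ov}(\hat\sigma,\sigma)$ is the fraction of correctly labelled vertices, maximized over permutations of the labels. As in [7], *weak recovery is possible* if some estimator, possibly randomized, has $\limsup_N\mathbb E\,\mathrm{ov}(\hat\sigma,\sigma)>1/k$. Deleting edges at random lowers $d$, so impossibility at one degree implies impossibility at all smaller degrees.

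## 3 Methodology: lower bounds on cyclic DSBMs

### 3.1 An entropy criterion

We first reduce impossibility to a finite-dimensional inequality.

**Theorem 1 (Entropy criterion).** *Weak recovery is impossible if every density $\rho\not\equiv1$ satisfies*
$$\sum_{j\in J}d\lambda_j^2|z_j|^2<\mathrm{Ent}(\rho).\tag{2}$$

The proof, in Appendix A, is a second moment argument in the manner of [10], with a row-by-row relaxation as in [14]. Near $\rho\equiv1$, inequality (2) agrees with the KS condition to second order. The difficulty is to prove it globally with no loss in the constant.

**Theorem 2 (General meta-graphs).** *Suppose that $d\lambda^2\le1$ and $d\langle f^2\rangle\le5/2$. If $3$ divides $k$, suppose also that $d\lambda_{k/3}^2\le8/9$. Then weak recovery is impossible.*

The proof, in Appendix B, uses a two-frequency entropy inequality on $\mathbb Z_k$. It is a discrete relative of the Lebedev–Milin inequality. Related inequalities appear in the study of Gaussian synchronization [16].

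### 3.2 The three-cycle and the five-cycle

Theorem 2 does not reach the KS bound for the three-cycle, which is the running example of [2]. Nor does it for the five-cycle, which is the cyclic example of [1].

**Theorem 3 (Short odd cycles).** *For the cycle with $k=3$ or $k=5$, weak recovery is impossible when $d\lambda^2\le1$.*

For $k=5$, inequality (2) still holds, by a small margin (Appendix C). For $k=3$ it is false at the KS bound, because the entropy has a cubic term in $z_1$. Instead, Appendix D rules out informative fixed points of belief propagation, in three steps.

- **One edge.** An exact rational formula gives the effect of one additional edge on the mean squared error.
- **Moment bounds.** One edge can add more than its own information. We limit this effect using Hölder's inequality and explicit moments of the likelihood.
- **Integration.** Revealing the edges at a vertex in continuous time gives a differential inequality that no informative fixed point satisfies.

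Tracking low-order moments of the posterior goes back to [15, 7], where the degree must be large. Our estimates hold at every degree.

## 4 Hermitian path counting: Algorithm and threshold analysis

### 4.1 Clustering algorithm

Suppose $d\lambda^2>1$ and let $H=i(A-A^T)$. Choose $j$ with $|\lambda_j|=\lambda$. Let $\ell$ be the least multiple of $4$ with $(d\lambda^2)^\ell\ge N$, and put $M=4+2k^2(1-1/(d\lambda^2))^{-2}$.

**Embedding step.** For each $v\ne1$, compute
$$X_v=\frac N{(d\lambda)^\ell}\sum H_{v_0v_1}H_{v_1v_2}\cdots H_{v_{\ell-1}v_\ell},$$
summing over self-avoiding paths from $v_0=1$ to $v_\ell=v$. Let $Y_v$ be $X_v/M$ clipped to $[-1,1]$.

**Rounding step.** Set $\hat\sigma_1=0$. For $v\neq1$, set $\hat\sigma_v=x$ with probability $\frac1k\big(1+Y_v\cos(2\pi jx/k)\big)$.

**Theorem 4 (Achievability).** *For every meta-graph with $d\lambda^2>1$, this algorithm runs in expected polynomial time and satisfies $\liminf_N\mathbb E\,\mathrm{ov}(\hat\sigma,\sigma)>1/k$.*

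The proof is in Appendix E.

### 4.2 Threshold analysis

**Theorem 5 (Exact thresholds).** *For each model below and every $\eta\in[0,1/2)$, weak recovery is possible if and only if $d(1-2\eta)^2>d_*$. When it is possible, the algorithm of Section 4.1 achieves it.*

| Meta-graph | $d_*$ |
|---|---|
| 3-cycle | $3$ |
| 4-cycle | $4$ |
| 5-cycle | $\frac52(5-\sqrt5)$ |
| circular tournament, odd $k\ge3$ | $k^2\tan^2(\pi/2k)$ |
| circular tournament, even $k\ge4$ | $(k/2)^2\tan^2(\pi/k)$ |

*Proof.* For the cycle, $\lambda_j=\frac{2\gamma}k\sin(2\pi j/k)$. Theorems 3 and 4 therefore settle the 3-cycle and the 5-cycle.

The remaining models are the circular tournaments with $k\ge4$. Let $n=k$ for odd $k$ and $n=k/2$ for even $k$. Summing a geometric series gives
$$\langle|\Im\chi_1|\rangle=\tfrac1n\cot\tfrac\pi{2n}.\tag{3}$$
Hence $\lambda_1=\frac\gamma n\cot\frac\pi{2n}$, while $\langle f^2\rangle=\gamma^2(1-1/n)$. Since $\sin^2(\pi/2n)\le1/n$ for integers $n\ge2$,
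$$\lambda_1^2\ge\frac{4\gamma^2}{\pi^2}\cos^2\frac\pi{2n}\ge\frac25\langle f^2\rangle .$$
At $d=\lambda_1^{-2}$ we thus have $d\langle f^2\rangle\le5/2$. By (1), every other $j\in J$ has $d\lambda_j^2\le1/4$. So $\lambda=\lambda_1$, and Theorems 2 and 4 apply. ∎

**Corollary 1 (Universal limit).** *If $d\le\pi^2/4$, weak recovery is impossible for every $k$ and every $f$. If $d>\pi^2/4$, it is possible for the noiseless circular tournament on sufficiently many communities.*

*Proof.* We have $|\lambda_j|\le\langle|\Im\chi_j|\rangle$. Applying (3) with $k$ replaced by the order of $\chi_j$ gives $|\lambda_j|<2/\pi$, and $\lambda_{k/3}^2\le1/3$ when $3\mid k$. Since $\pi^2/4<5/2$ and $\pi^2/12<8/9$, Theorem 2 applies. For the second claim, $d_*\to\pi^2/4$ in Theorem 5. ∎

Thus many communities alone do not separate the statistical threshold from the KS bound. A sparse meta-graph can.

**Theorem 6 (Long cycles).** *For the $k$-cycle, weak recovery is impossible if $d\gamma^2\le\frac12k(\log k-1)$, and possible if $d\gamma^2>2k\log k$. In particular, for $k\ge27$ it is possible strictly below the KS bound.*

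The proof is in Appendix F.

## 5 Discussion

For short cycles and for all circular tournaments, the matrix $i(A-A^T)$ yields weak recovery whenever any method can. This gives Hermitian clustering a statistical justification in the cyclic regime, where recursive bipartition has none.

Several questions remain. We do not classify the cycles with $6\le k\le26$, and we do not prove computational hardness below the KS bound for longer cycles. We treat equal edge densities only, and we do not find the optimal overlap above the threshold. Finally, the constant $2/\pi$ also governs the spectra of general tournament limits [17]. This suggests asking whether Corollary 1 holds for every meta-graph with balanced in- and out-degrees.

## A Proof of the entropy criterion

Let $\sigma'$ be a sample from the posterior, independent of $\sigma$ given $A$. Put
$$\Omega_N=\mathbb E\sum_x\Big(\mathbb P(\sigma_2-\sigma_1=x\mid A)-\tfrac1k\Big)^2=\mathbb P(\sigma'_2-\sigma'_1=\sigma_2-\sigma_1)-\tfrac1k .$$
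The next lemma is standard; compare [7].

**Lemma 1.** *The following are equivalent: (i) weak recovery is impossible; (ii) $\mathbb E\,\mathrm{ov}(\sigma',\sigma)\to1/k$; (iii) $\Omega_N\to0$.*

*Proof.* Since $\sigma'$ is an estimator, (i) implies (ii). Shifting $\sigma'$ to agree with $\sigma$ at vertex 1 shows that $\mathbb E\,\mathrm{ov}(\sigma',\sigma)\ge1/k+\Omega_N$. So (ii) implies (iii).

Assume (iii). Fix $x$ and let $\xi_u=\mathbf 1\{\sigma_u=x\}-1/k$. The posterior is invariant under a common shift of all labels, so
$$\mathbb E[\xi_u\xi_v\mid A]=\tfrac1k\big(\mathbb P(\sigma_u=\sigma_v\mid A)-\tfrac1k\big).$$
Every estimated cluster $U$ therefore satisfies $\mathbb E(\frac1N\sum_{u\in U}\xi_u)^2\le1/N+\sqrt{\Omega_N}\to0$. It splits evenly among the true communities, up to $o(N)$ vertices, and (i) follows. ∎

*Proof of Theorem 1.* Let $\mathbb Q$ be the law of $A$ when $f=0$. Put $L_\sigma=\prod_{u\rightsquigarrow v}(1+f(\sigma_v-\sigma_u))$ and $L=k^{-N}\sum_\sigma L_\sigma$. The triple $(\sigma,\sigma',A)$ has law $k^{-2N}L_\sigma L_{\sigma'}\mathbb Q(A)/L$, and $\mathbb P(L<1/N)\le1/N$. For any set $\mathcal B$ of pairs of labelings, it follows that
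$$\mathbb P\big((\sigma,\sigma')\in\mathcal B\big)\le\frac1N+Nk^{-2N}\sum_{(\sigma,\sigma')\in\mathcal B}\mathbb E_{\mathbb Q}L_\sigma L_{\sigma'}.\tag{4}$$

Let $\alpha$ be the empirical law of $(\sigma_u,\sigma'_u)$, viewed as a $k\times k$ matrix, and let $F_{xy}=f(y-x)$. Then
$$\mathbb E_{\mathbb Q}L_\sigma L_{\sigma'}=\prod_{u<v}\Big(1+\tfrac dNf(\sigma_v-\sigma_u)f(\sigma'_v-\sigma'_u)\Big)\le e^{dN\tau(\alpha)/2},$$
where $\tau(\alpha)=\sum_{x,y}(\alpha F)_{xy}(F\alpha)_{xy}$. At most $k^{2N}e^{-NI(\alpha)}$ pairs have empirical law $\alpha$, where $I(\alpha)=\sum\alpha_{xy}\log(k^2\alpha_{xy})$.

Suppose $\alpha$ has uniform marginals but is not uniform. Its rescaled rows $\rho^x=k^2\alpha_{x\cdot}$ are densities. By (1) and (2),
$$\frac d2\|\alpha F\|_F^2=\frac1k\sum_x\frac d2\langle(S\rho^x)^2\rangle<\frac1k\sum_x\mathrm{Ent}(\rho^x)=I(\alpha).$$
The columns give the same bound for $F\alpha$. Cauchy–Schwarz then gives $\frac d2\tau(\alpha)<I(\alpha)$.

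Fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $I-\frac d2\tau\ge\delta$ whenever $\alpha$ is at least $\varepsilon$ from uniform and its marginals are within $\delta$ of uniform. There are polynomially many empirical laws, so (4) gives this event probability $o(1)$. Both $\sigma$ and $\sigma'$ are uniformly distributed, so the marginals are within $\delta$ of uniform with probability $1-o(1)$. Hence $\alpha$ tends to the uniform law in probability, and Lemma 1(ii) holds. ∎

## B Proof of Theorem 2

For distinct $j,j'\in J$, put $Z(a,b)=\langle\exp(2a\Re\chi_j+2b\Re\chi_{j'})\rangle$. In the power series of the exponential, every product of characters has mean $0$ or $1$. So for $a,b\ge0$, multiplying $\chi_j$ and $\chi_{j'}$ by phases cannot increase $Z(a,b)$. Applying the Gibbs inequality $\mathrm{Ent}(\rho)\ge\langle\rho\varphi\rangle-\log\langle e^\varphi\rangle$ with suitable phases gives
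$$\mathrm{Ent}(\rho)\ge2a|z_j|+2b|z_{j'}|-\log Z(a,b)\qquad(a,b\ge0).\tag{5}$$

**Lemma 2.** *Let $\chi_j$ have order $n$, and suppose $z_j\ne0$. Then*
$$\mathrm{Ent}(\rho)>|z_j|^2+\tfrac14|z_{j'}|^2\quad(n\ge4),\qquad \mathrm{Ent}(\rho)>\tfrac89|z_j|^2+\tfrac12|z_{j'}|^2\quad(n=3).$$
*If $J=\{j\}$, the same bounds hold without the second term.*

*Proof.* Write $e^{2a\cos\vartheta}=\sum_{r\in\mathbb Z}I_{|r|}e^{ir\vartheta}$, where $I_r=\sum_{m\ge0}\frac{a^{2m+r}}{m!(m+r)!}$. Let $Z=Z(a,0)$, and let $y$ be the mean of $\Re\chi_{j'}$ under the density $e^{2a\Re\chi_j}/Z$. Then
$$Z=\sum_{r:\,n\mid r}I_{|r|},\qquad Zy=\sum_{r:\,\chi_j^r=\chi_{j'}}I_{|r|}.$$
Hoeffding's lemma gives
$$\log Z(a,b)\le\log Z+2by+2b^2\le\log Z+\tfrac12y^2+4b^2.\tag{6}$$
When $J=\{j\}$, take $b=y=0$ throughout.

If $n=3$, then $y=0$ and $Z=\frac13(e^{2a}+2e^{-a})<e^{9a^2/8}$ for $a>0$, again by Hoeffding's lemma. Use the first bound in (6), with $a=\frac89|z_j|$ and $b=\frac12|z_{j'}|$.

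If $n\ge4$, take $a=|z_j|\in(0,1]$ and $b=\frac14|z_{j'}|$. It suffices to show that $\log Z+\frac12y^2<a^2$. For $n=4$ we have $y=0$ and $Z=\cosh^2a<e^{a^2}$.

Let $n\ge5$. The character $\chi_{j'}$ is non-real and differs from $\chi_j^{\pm1}$. So the indices $|r|$ in $Zy$ are distinct and at least $2$. At $a=1$ we have $I_0<2.2796$, $\sum_{r\ge2}I_r<0.965$ and $\sum_{r\ge5}I_r<0.0117$. Since all coefficients are nonnegative,
$$Zy\le\tfrac12a^2+\tfrac16a^3+0.3a^4,\qquad 1+a^2\le Z\le1+a^2+0.303a^4 .$$
As $0.24a^2-a/6+0.04>0$, we get $y\le0.54a^2$, and hence $\frac12y^2\le0.146a^4$. With $v=a^2-0.146a^4$,
$$e^v\ge1+v+\tfrac12v^2+\tfrac16v^3\ge1+a^2+(0.354-0.043a^2)a^4>Z .$$
This is the required bound. ∎

*Proof of Theorem 2.* Let $|z_j|$ and $|z_{j'}|$ be the largest and second largest coefficients over $J$, with $z_{j'}=0$ if $|J|=1$. If $z_j=0$, then (2) is trivial. Otherwise let $w=8/9$ if $\chi_j$ has order $3$, and $w=1$ if not. The weights $d\lambda_r^2$ sum to at most $5/4$ by (1), and $d\lambda_j^2\le w$. Therefore
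$$\sum_{r\in J}d\lambda_r^2|z_r|^2\le w|z_j|^2+(\tfrac54-w)|z_{j'}|^2<\mathrm{Ent}(\rho)$$
by Lemma 2. Apply Theorem 1. ∎

## C Proof of Theorem 3 for five communities

Take $d=\lambda_1^{-2}$, $j=1$ and $j'=2$, and put $w=\lambda_2^2/\lambda_1^2=(3-\sqrt5)/2$. By Theorem 1 and (5), with $a=|z_1|$ and $b=w|z_2|$, it suffices to prove
$$\Gamma(a,b):=\log Z(a,b)-a^2-b^2/w<0\qquad\text{for }(a,b)\ne(0,0).$$

We have $\Gamma(0,0)=0$ and $\Gamma(a,b)\le\Gamma(|a|,|b|)$, and $\Gamma\to-\infty$ at infinity. If the claim fails, $\Gamma$ therefore has a nonzero global maximizer with $a,b\ge0$. Let $\rho$ be the density proportional to $\exp(2a\Re\chi_1+2b\Re\chi_2)$. Stationarity gives $z_1=a$ and $wz_2=b$.

Put $\kappa=(5-\sqrt5)/4$. By Fourier inversion,
$$u:=\rho(0)-1=2(z_1+z_2)>0,\qquad v:=1-\rho(2)=\tfrac{1+\sqrt5}2(a-b).$$
Normalization and the exponential form of $\rho$ give
$$\rho(1)=1+v-\tfrac u2,\qquad \rho(0)/\rho(1)=e^{\kappa u},\qquad\rho(1)/\rho(2)=e^{2\kappa v}.$$
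Hence $v=G(u)$ and $u=U(v)$, where
$$G(u)=(1+u)e^{-\kappa u}-1+\tfrac u2,\qquad U(v)=2(1+v)-2(1-v)e^{2\kappa v}.$$
We reach a contradiction by showing that $U(G(u))>u$ for all $u>0$. The power series of $U$ has nonnegative coefficients. The function $G$ is concave on $[0,1.6]$ and satisfies $G'\ge\frac12-e^{\kappa-2}>0.229$ everywhere.

**The range $0<u\le0.3$.** Let $\beta=4-4\kappa$ and $c=\sqrt5/4$. Truncating the alternating series of $G$ and the series of $U$ gives, for $V\geq0$,
$$\beta G(u)\ge u-cu^2+0.21u^3,\qquad U(V/\beta)\ge V+cV^2+0.545V^3+0.246V^4 .$$
Substitute $V=u(1-\varepsilon)$ with $\varepsilon=cu-0.21u^2$. Here $0.496u\le\varepsilon\le\min(0.56u,0.15)$, so
$$\frac{U(G(u))-u}{u^3}\ge0.21-2c^2+0.42cu+\frac{c\varepsilon^2}u+0.545(1-\varepsilon)^3+0.246u(1-\varepsilon)^4\ge0.13-0.42u>0.$$

**The range $0.3\le u\le1.6$.** For the points $u_i$ below, put $v_i=G(u_i)$, $\delta_i=U(v_i)-u_i$ and $E_i=\frac18U''(v_i)(v_i-v_{i-1})^2$.

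| $u_i$ | 0.3 | 0.4 | 0.55 | 0.75 | 1 | 1.3 | 1.6 |
|---|---|---|---|---|---|---|---|
| $v_i$ (rounded) | .2066 | .2619 | .3349 | .4172 | .5022 | .5867 | .6607 |
| $10^3\delta_i\ge$ | 2.0 | 3.8 | 6.7 | 9.8 | 11.2 | 13.7 | 30 |
| $10^3E_i\le$ | | 1.6 | 3.3 | 5.1 | 6.7 | 8.1 | 7.4 |

On $[u_{i-1},u_i]$, replacing $G$ by its chord can only decrease $U(G(u))$. The error bound for linear interpolation of $U$ then gives $U(G(u))-u\ge\min(\delta_{i-1},\delta_i)-E_i>0$.

**The range $u\ge1.6$.** Here $(U\circ G)'\ge0.229\,U'(0.66)>0.229\cdot4.6>1$, so the inequality persists. ∎

## D Proof of Theorem 3 for three communities

By monotonicity we may take $d=3/\gamma^2$. Let $\omega=e^{2\pi i/3}$. A density has the form $\rho_x=1+2\Re(\bar z\omega^x)$, where $z=z_1$. Put $s=|z|^2$ and $c=\Re z^3$. Direct expansion gives four nonnegative quantities:
$$m:=1-s=\tfrac13\sum_{x<y}\rho_x\rho_y,\qquad P:=1-3s+2c=\rho_0\rho_1\rho_2,$$
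$$s-c=\tfrac1{18}\sum_x\rho_x(\rho_{x+1}-\rho_{x+2})^2,\qquad h:=s+c-2s^2=\tfrac1{18}\sum_{x<y}\rho_x\rho_y(\rho_x-\rho_y)^2.\tag{7}$$

### D.1 Reduction to a fixed point

Take a Poisson$(d)$ Galton–Watson tree with independent uniform labels, and orient its edges as in the model. Let $\mu_n$ be the law of the root's posterior density, given the oriented tree and all labels at depth at least $n$. By backward martingale convergence, $\mu_n$ converges weakly to a law $\mu$. This law is invariant under permutations of $\mathbb Z_3$. Indeed, the model is preserved by shifting the labels, and by negating them while reversing all edges. Put $T=\int s\,d\mu\in[0,1]$.

In the finite model, the undirected graph is independent of the labels. The radius-$n$ ball around vertex 1 converges in law to that of the tree, and it misses vertex 2 with probability $1-o(1)$. Reveal all labels at distance at least $n$. Only edges meeting the unrevealed vertices then affect the posterior. Jensen's inequality gives $\limsup_N\Omega_N\le\frac23\int s\,d\mu_n$.

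By Lemma 1, it suffices to prove $T=0$. Suppose that $T>0$.

A child with posterior $\rho$ and edge orientation $\epsilon=\pm1$ contributes the likelihood factor $1+g$, where $g=\epsilon S\rho$. Given the root label $x$, the pair $(\epsilon,\rho)$ has law $\frac12(1+g(x))\mu(d\rho)$.

Let $\nu$ be $d/T$ times the law of $g$ when $\epsilon$ is uniform and independent of $\rho\sim\mu$. This measure is invariant under permuting the coordinates of $g$ and under $g\mapsto-g$. Write
$$\zeta=\langle g\chi_1\rangle=-\epsilon i\gamma z/\sqrt3,\qquad t=|\zeta|^2\le\tfrac13 .$$
Then
$$\int t\,d\nu=1,\qquad \theta:=\int t^2d\nu\le\frac1{3T}\int s^2d\mu\le\frac13.\tag{8}$$

Consider a Poisson process with intensity $du\otimes\nu$, and write $\mathbb E^0$ for expectation over it. Let $L=\prod(1+g)$ be the product over its points up to time $u$. Define
$$\mathbb E_u\Phi=\mathbb E^0\big[\langle L\rangle\,\Phi(L/\langle L\rangle)\big],$$
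where the integrand is $0$ when $L=0$. Bayes' rule expresses $\mu_{n+1}$ in this form, with a Poisson$(d)$ number of factors built from $\mu_n$. For continuous $\Phi$, the integrand is continuous in the factors, and each factor is at most $2$. Passing to the limit gives
$$\mathbb E_T\Phi=\int\Phi\,d\mu,\qquad\text{and in particular}\quad\mathbb E_Ts=T.\tag{9}$$
We will show that $\mathbb E_Ts<T$.

### D.2 The effect of one edge

**Lemma 3.** *Fix any density $\rho$, with statistics $s,c,m,h$, and fix $g$ in the support of $\nu$. Let $D=\langle\rho(1+g)\rangle$ and $\rho'=\rho(1+g)/D$. Averaged over the permutations and the sign of $g$,*
$$D\,m(\rho')\ge m-t+t\big[c-t(s-c)\big]+\tfrac34t(1-3t)h .$$

*Proof.* By continuity, assume $\rho>0$, so that $D>0$. Put $b=\Re\zeta^3$ and $c_+=\max(c,0)$. We first record two bounds:
$$4b^2\le\tfrac t3(1-3t)^2,\qquad c_+sm\le\tfrac23h.\tag{10}$$

For the first, write $\zeta=\pm i\xi/\sqrt3$, where $\xi$ is the coefficient of a density, and put $r=|\xi|^2=3t$. The claim is that $(\Im\xi^3)^2\le\frac34r(1-r)^2$. For $r\le1/3$, this follows from $(\Im\xi^3)^2\le r^3$. For $r\ge1/3$, the inequality $P\ge0$ gives $\Re\xi^3\ge(3r-1)/2$. Hence
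$$(\Im\xi^3)^2\le r^3-\tfrac14(3r-1)^2=\tfrac14(1-r)^2(4r-1)\le\tfrac34r(1-r)^2 .$$

For the second, assume $c>0$. If $s\le1/3$, then $h\ge c$, which suffices. If $s\ge1/3$, then $cs\le s^2\le(4s-1)/3$, while $2h=P+m(4s-1)\ge m(4s-1)$.

Now use the identity $\prod_{y\ne x}\rho_y=1-|z|^2+2\Re[(z^2-\bar z)\omega^x]$, for both $\rho$ and $1+g$. It gives
$$D\,m(\rho')=\frac{m(1-t)+2\Re X}{1+2\Re\bar w},\qquad X=(z^2-\bar z)(\bar\zeta^2-\zeta),\quad w=z\bar\zeta .$$
A cyclic shift of $g$ multiplies both $X$ and $\bar w$ by the same $\omega^j$. Applying the identity to $w$,
$$\frac1{1+2\Re(\bar w\omega^j)}=\frac{1-st+2\Re[(w^2-\bar w)\omega^j]}{1-3st+2\Re w^3}.$$
Also $\Re[X(\bar w^2-w)]=ct(1-t)+bsm-st(1-st)$. The average over the three shifts is therefore exactly
$$\frac{K+2bsm}{B+2\Re(z^3\bar\zeta^3)},\qquad K=(1-st)(1-s-t-st)+2ct(1-t),\quad B=1-3st .$$
The denominator is positive and the ratio is nonnegative for both signs of $g$. So $K\pm2bsm\ge0$, and hence $K\ge0$.

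Next average over $\zeta\mapsto\bar\zeta$. By convexity of $1/x$, the result is at least $(K+2bsm)/(B+2bc)$. Averaging this over $b\mapsto-b$ gives
$$\frac{KB-4b^2csm}{B^2-4b^2c^2}\ge\frac KB-\frac{4b^2c_+sm}{B^2-4b^2c^2}\ge\frac KB-\frac{t(1-3t)h}{4B}.$$
The last step uses (10) and $1-3t\le B$, which also give $4b^2c^2\le B^2/9$.

Finally, expansion verifies that
$$K-B\big(m-t+t[c-t(s-c)]\big)=t(1-3t)h+\tfrac12t^2s\big[(1-3t)m+3(1+t)P\big].$$
The last term is nonnegative and $B\le1$. The lemma follows. ∎

### D.3 Moment bounds

**Lemma 4.** *For all $u\geq0$, we have $\mathbb E_uP\ge e^{-3u}$. For $u\le1/5$, we also have*
$$\mathbb E_u(s-c)\ge u(1-\tfrac72u),\qquad\mathbb E_uh\ge(1-2\theta)ue^{-10u}.$$

*Proof.* Let $\Phi$ be a homogeneous polynomial of degree $n$ that is nonnegative on nonnegative vectors. Hölder's inequality gives
$$\mathbb E_u\Phi=\mathbb E^0\frac{\Phi(L)}{\langle L\rangle^{n-1}}\ge\frac{\mathsf a^n}{\mathsf b^{n-1}},\qquad \mathsf a=\mathbb E^0\Phi(L),\quad\mathsf b=\mathbb E^0[\Phi(L)\langle L\rangle].\tag{11}$$
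The Poisson exponential formula gives
$$[n_0n_1n_2]:=\mathbb E^0\prod_xL_x^{n_x}=\exp\Big(u\int\Big(\prod_x(1+g_x)^{n_x}-1\Big)d\nu\Big).$$
Terms of odd degree in $g$ vanish by sign symmetry. We have $\sum g_x=0$ and $\sum g_x^2=6t$. So under permutations, the monomials $g_0^2,\ g_0g_1,\ g_0^4,\ g_0^3g_1,\ g_0^2g_1^2,\ g_0^2g_1g_2$ average to $2t,\ -t,\ 6t^2,\ -3t^2,\ 3t^2,\ 0$. This yields the following values of $u^{-1}\log[\,\cdot\,]$.

| [210] | [111] | [211] | [310] | [220] | [410] | [320] | [311] | [221] |
|---|---|---|---|---|---|---|---|---|
| $0$ | $-3$ | $-3$ | $3-3\theta$ | $3\theta$ | $8-6\theta$ | $2+3\theta$ | $-1-6\theta$ | $-4+3\theta$ |

We apply (11) to the homogeneous forms in (7).

For $P$, we have $n=3$ and $\mathsf a=\mathsf b=e^{-3u}$.

For $s-c$, we have $n=3$ and $\mathsf a=\frac13([210]-[111])=\frac13(1-e^{-3u})$. By convexity of the exponential,
$$\mathsf b=\tfrac19([310]+[220]-2[211])\le\tfrac19(e^{3u}+1-2e^{-3u})=\mathsf a\,\frac{2+e^{3u}}3 .$$
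Now $\mathsf a\ge ue^{-3u/2}$, and Hoeffding's lemma gives $(2+e^{3u})/3\le e^{u+9u^2/8}$. Hence
$$\mathbb E_u(s-c)\ge ue^{-7u/2-9u^2/4}\ge u(1-\tfrac72u).$$

For $h$, we have $n=4$ and
$$\mathsf a=\tfrac13([310]-[220])\ge(1-2\theta)ue^{3u/2},\qquad \mathsf b=\tfrac19([410]-[320]+[311]-[221]).$$
The bound $\sinh x\le xe^{x^2/6}$ gives $[410]-[320]\le(6-9\theta)ue^{5u+3u^2/2}$. Since $\theta\le1/3$, we also have $[311]-[221]\le(3-9\theta)u$. Thus $\mathsf b\le(1-2\theta)ue^{5.3u}$ for $u\le1/5$, and (11) gives the claim. ∎

### D.4 Integration

Let $y(u)=u-\mathbb E_us$, so that $y(0)=0$. The generator of the Poisson process gives $\frac d{du}\mathbb E_um=\mathbb E_u\int(D\,m(\rho')-m)\,d\nu$. By Lemma 3 and (8),
$$y'\ge\mathbb E_u\big[(1+\theta)c-\theta s+\tfrac34(1-3\theta)h\big].$$
Substitute $c=\frac12(P-1+3s)$ and use $\mathbb E_uP\ge e^{-3u}$. With $\psi(u)=e^{-3u}-1+3u$, we obtain
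$$y'+\tfrac{3+\theta}2\,y\ge R(u):=\tfrac{1+\theta}2\psi(u)-\theta u+\tfrac34(1-3\theta)\,\mathbb E_uh .$$
Therefore
$$y(T)\ge\int_0^Te^{(3+\theta)(u-T)/2}R(u)\,du.$$

It suffices to find a nondecreasing $r$ on $[0,T]$ with $R(u)\ge ur(u)$ and $\int_0^Tur(u)\,du>0$. Chebyshev's association inequality for the measure $u\,du$ then gives $y(T)>0$, contradicting (9). We use $\psi(u)\ge\frac92u^2(1-u)$.

**Case $1/5\le T\le1$.** Since $\theta\le1/3$, we may take $r(u)=\frac{1+\theta}2(\psi(u)/u-\frac12)$. This is increasing because $\psi$ is convex and $\psi(0)=0$. Moreover,
$$\int_0^T\big(\psi(u)-\tfrac u2\big)du\ge T^2\big(\tfrac32T-\tfrac98T^2-\tfrac14\big)>0,$$
since the last factor is concave and positive at $T=1/5$ and $T=1$.

**Case $0<T<1/5$.** The inequality $h\ge0$ says that $s^2\le s-\frac12(s-c)$. Together with (8), (9) and Lemma 4, it gives
$$\theta\le\bar\theta:=\tfrac16+\tfrac7{12}T<\tfrac13 .$$
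By Lemma 4 again,
$$R(u)/u\ge\tfrac94(1+\theta)u(1-u)-\theta+\tfrac34(1-3\theta)(1-2\theta)e^{-10u}.$$
The right side decreases in $\theta\in[0,1/3]$, and $e^{-10u}\ge0.9-6u$. So we may take
$$r(u)=\tfrac94(1+\bar\theta)u(1-u)-\bar\theta+\tfrac14(1-\tfrac72T)(1-\tfrac74T)(0.9-6u).$$
On $[0,T]$ we have $r'\ge\frac94\cdot\frac76\cdot\frac35-\frac32>0$. Integrating and expanding,
$$\frac2{T^2}\int_0^Tur(u)\,du\ge0.058-1.02T+6.19T^2-6.8T^3\ge0.058-1.02T+4.8T^2 .$$
The last quadratic has negative discriminant, so it is positive.

Both cases contradict (9). Hence $T=0$. ∎

## E Proof of Theorem 4

The expected number of self-avoiding paths from vertex 1 of length at most $\ell$ is at most $\sum_{r\le\ell}d^r=N^{O(1)}$. This bounds the running time.

Since $4\mid\ell$, we may replace $H$ by $K=A-A^T$. Given the labels, $K_{uv}$ has mean $\frac dNf(\sigma_v-\sigma_u)$ and second moment $d/N$. Consider a path with $a$ edges and end labels $x,y$. Averaging the product of $f$ along it over the interior labels gives $\sum_r(i\lambda_r)^a\chi_r(x-y)$, which has modulus at most $k\lambda^a$.

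Put $\Gamma_v=\Re\chi_j(\sigma_v-\sigma_1)$. There are $(1-o(1))N^{\ell-1}$ possible paths from $1$ to $v$, so $\mathbb E[X_v\Gamma_v]=1-o(1)$.

For the second moment, consider two paths from $1$ to $v$ with $r$ common edges and $r+n+1$ common vertices. The common vertices cut each path into the $r$ common edges and $n$ other pieces. The interiors of all $2n$ pieces are disjoint. The expected product of $K$ along both paths therefore has modulus at most
$$(d/N)^{2\ell-r}k^{2n}\lambda^{2\ell-2r}.$$

There are at most $N^{\ell-1}$ choices for the first path and $N^{\ell-r-n}$ for the new vertices of the second. The second path is then determined by its shape, meaning the lengths of its $n$ pieces and the positions of their ends on the first path. Each shape thus contributes at most $(d\lambda^2)^{-r}k^{2n}N^{1-n}$ to $\mathbb EX_v^2$.

- For $n=0$, the paths coincide and contribute at most $N(d\lambda^2)^{-\ell}\le1$.
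- For $n=1$, the common edges form an initial and a final segment, so there are at most $r+1$ shapes for each $r$. They contribute at most $k^2(1-1/(d\lambda^2))^{-2}$ in total.
- For each $n\ge2$, there are at most $(\ell+1)^{3n}$ shapes. Summed over $n$, they contribute $o(1)$.

Hence $\mathbb EX_v^2\le M/2$ for large $N$. Since $|X_v-MY_v|\le X_v^2/M$, we get $M\,\mathbb E[Y_v\Gamma_v]\ge\frac12-o(1)$. Finally,
$$\mathbb P(\hat\sigma_v=\sigma_v-\sigma_1)=\frac{1+\mathbb E[Y_v\Gamma_v]}k\ge\frac1k+\frac1{2kM}-o(1).\qquad∎$$

## F Proof of Theorem 6

**Impossibility.** The function
$$\frac{r\log r-r+1}{(r-1)^2}=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$$
decreases in $r$, and densities are at most $k$. So for $\rho\not\equiv1$,
$$\mathrm{Ent}(\rho)>\frac{\log k-1}k\langle(\rho-1)^2\rangle\ge\frac{2(\log k-1)}k\sum_{j\in J}|z_j|^2 .$$
Since $\lambda\le2\gamma/k$, inequality (2) holds whenever $d\gamma^2\le\frac12k(\log k-1)$.

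**Possibility.** Let $\phi(x)=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$, so that $x^2/2\le\phi(x)\le x^2$. The entries $K_e$ of $A-A^T$ above the diagonal are independent given $\sigma$. Write $K_{-e}$ for all of them except $K_e$, and $\mathsf H$ for Shannon entropy. Then
$$N\log k\ge I(\sigma;A)\ge\sum_e\big[\mathsf H(K_e\mid K_{-e})-\mathsf H(K_e\mid\sigma)\big]=\binom N2\frac dN\Big(\frac2k\phi(\gamma)-\mathbb E\phi(\bar f)\Big),$$
where $\bar f=\mathbb E[f(\sigma_2-\sigma_1)\mid K_{-\{1,2\}}]$.

Jensen's inequality and Cauchy–Schwarz give $\mathbb E\bar f^2\le k\Omega_N$. If weak recovery is impossible, this tends to $0$ by Lemma 1. Then $d\phi(\gamma)\le k\log k$, and so $d\gamma^2\le2k\log k$.

The KS bound has $d\gamma^2\ge k^2/4$, which exceeds $2k\log k$ for $k\ge27$. ∎
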